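\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\KSD}{\mathrm{KSD}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\one}{\mathbf 1}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\title{Uniform-in-Time Propagation of Chaos for Langevin-Regularized SVGD\\
on Multimodal Targets with Polynomially Many Particles}
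\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known long-time guarantees for Langevin-regularized Stein variational
gradient descent depend on the log-Sobolev constant of the target, which is
exponentially small when the modes are well separated. We remove this
dependence. We assume instead that the Langevin generator has at most $m$
small eigenvalues, as it does for a mixture of $m$ Gaussians. Our constants
are polynomial in $m$, the dimension, the inverse noise level, and the
smoothness and confinement parameters. Up to logarithms, we prove three
results. First, from any sub-Gaussian initial configuration, the last iterate
has kernel Stein discrepancy of order $t^{-1}+N^{-1/2}$. Second, after time
$\sqrt N$ the particles follow the transition law of independent Langevin
diffusions, with error $N^{-1/2}$ at every later time. Polynomially many
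particles therefore give the correct equilibrium mode weights, and the
interaction does not speed up the subsequent exchange of mass between modes.
Third, propagation of chaos holds uniformly in time at rate $N^{-1/2}$, with
one additional factor that is exponential in the initial relative entropy
divided by the noise level. An example shows that this factor cannot be
dropped. The interaction is not assumed to be small. The proof writes the
Stein velocity as the solution of a Volterra equation whose kernel is almost
negative semidefinite near every metastable state.
\end{abstract}

\section{Introduction}

\subsection{Background: noisy SVGD and multimodal targets}

Stein variational gradient descent (SVGD) \cite{LW} approximates a target
$\pi\propto e^{-V}$ on $\R^d$ by moving particles along the velocity
\[
 v_\mu(x)=\int\{-k(x,y)\nabla V(y)+\nabla_2k(x,y)\}\,\mu(dy),
\]
where $k$ is a positive-definite kernel and $\mu$ is the empirical measure.
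The deterministic algorithm can miss modes or weight them wrongly. A proposed
remedy \cite{ZZCC,PBS} is to add a Langevin component of strength
$\varepsilon>0$:
\begin{equation}\label{eq:particles}
 dX_i=\{v_{\mu^N_t}(X_i)-\varepsilon\nabla V(X_i)\}\,dt+\sqrt{2\varepsilon}\,dW_i,
 \qquad \mu^N_t=\frac1N\sum_{i=1}^N\delta_{X_i(t)} .
\end{equation}
The mean-field limit of this system solves
\begin{equation}\label{eq:mf}
 \partial_t\mu_t=-\nabla\cdot(\mu_tv_{\mu_t})
 +\varepsilon\nabla\cdot\bigl(\mu_t\nabla\log(\mu_t/\pi)\bigr).
\end{equation}

Priser, Bianchi and Salim \cite{PBS} proved long-time consistency of the
discrete algorithm without a rate. Banerjee and Kim \cite{BK}, whose paper is
our starting point, obtained rates for \eqref{eq:particles} without a smallness
condition on the interaction. If $\pi$ satisfies a log-Sobolev inequality
(LSI) with constant $\alpha$, they bound the limiting relative entropy per
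particle by a multiple of $(\varepsilon\alpha N)^{-1}$. They also prove
uniform-in-time propagation of chaos (PoC) at rates
$N^{-\varepsilon\alpha/(K+2\varepsilon\alpha)}$, where $K$ is a Gr\"onwall
exponent \cite[Theorems 4.5, 6.3 and 7.3]{BK}.

These bounds say little about the targets that motivate the regularization.
For two unit Gaussians at distance $R$, one has $\alpha\le e^{-cR^2}$. The
first bound then requires exponentially many particles, and the second
requires doubly exponentially many. It remains to decide whether a realistic
number of particles weights the modes correctly.

\subsection{Propagation of chaos on metastable time scales}

Uniform-in-time PoC is usually proved by showing that the dynamics forgets its
errors. The forgetting may come from a contractive coupling \cite{DEGZ}, from
an LSI \cite{LL,Mon}, or from ergodicity of the linearized equation \cite{DT}.
The constants then involve the relaxation time. Here that time is exponentially
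long, and throughout it every particle feels a random velocity of order
$N^{-1/2}$ produced by the others.

Two things could go wrong. The small velocity could bias the rare transitions
between modes. It could also fail to stay small: there is a continuum of
metastable states, one for each choice of mode weights, and each holds entropy
that the interaction might release. Time-averaged bounds on the kernel Stein
discrepancy (KSD) \cite{BBG,LGLN} exclude neither possibility. They do not
control individual times, and the KSD is nearly blind to mode weights
\cite{WK}. Table~\ref{tab} lists the closest results.

\begin{table}[t]
\centering\small
\caption{Long-time results for finite-particle SVGD. The last row omits logarithms.}
\label{tab}
\begin{tabular}{p{.11\textwidth}p{.31\textwidth}p{.48\textwidth}}
\hline
Work & Setting & Conclusion\\ \hline
\cite{BBG,LGLN} & Deterministic & Time-averaged KSD of order $N^{-1/2}$\\
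\cite{BBK} & Deterministic & Logarithmic PoC rates for time averages; parametric rates for special finite-rank kernels\\
\cite{TdH} & Deterministic, target-adapted kernel, compact manifold & Uniform-in-time PoC at rate $(\log N)^{-1/2}$\\
\cite{BK} & Noisy, LSI constant $\alpha$ & Uniform-in-time PoC with exponent of order $\alpha$\\
This paper & Noisy, $m$ small eigenvalues & Last-iterate KSD $t^{-1}+N^{-1/2}$; mode weights and uniform-in-time PoC at rate $N^{-1/2}$; no dependence on $\alpha$\\ \hline
\end{tabular}
\end{table}

\subsection{Main contributions}

Let $0=\lambda_0<\lambda_1\le\cdots$ be the eigenvalues of
$-\Delta+\nabla V\cdot\nabla$. We assume a lower bound on $\lambda_m$ for some
$m$, and none on $\lambda_1,\dots,\lambda_{m-1}$. This higher-order spectral
gap is a standard description of multimodality \cite{GLR,KLV}. One number
$\Theta$ will bound $m$, $1/\lambda_m$, $d$, $\varepsilon^{\pm1}$, and the
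smoothness, confinement and initial moment parameters. The letter $C$ always
denotes an absolute constant. For Gaussian mixtures, $\Theta$ is polynomial in
the dimension, the number of components and their separation. In fixed
dimension the spectral condition is automatic (Section~\ref{sec:examples}).

\medskip\noindent
\textbf{1. Last-iterate decay without mixing.}
Theorem~\ref{thm:ksd} gives, for $t\ge2$,
\[
 \E\,\KSD(\mu^N_t\|\pi)\le(\Theta+\log N)^C\,(t^{-1}+N^{-1/2}).
\]

\noindent
\textbf{2. Decoupling and mode weights.}
Let $P_t$ be the Langevin semigroup. For $t\ge s\ge\sqrt N$ and $|g|\le1$,
Theorem~\ref{thm:decouple} gives
\[
 \E\bigl|\mu^N_t(g)-\mu^N_s(P_{\varepsilon(t-s)}g)\bigr|\le(\Theta+\log N)^CN^{-1/2},
\]
and a corresponding total variation bound for finitely many particles. In the
long run, the fraction of particles in any given set thus matches its target
mass to Monte Carlo accuracy. The same estimate shows that, after time
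$\sqrt N$, mass moves between modes as it would without the interaction.

\medskip\noindent
\textbf{3. Uniform-in-time propagation of chaos.}
For i.i.d.\ initial data and $|g|\le1$, Theorem~\ref{thm:poc} gives
\[
 \sup_{t\ge0}\E|\mu^N_t(g)-\mu_t(g)|
 \le e^{C\|k\|_\infty\KL(\mu_0\|\pi)/\varepsilon}\,(\Theta+\log N)^CN^{-1/2},
\]
and likewise in KSD and in marginal total variation. The exponent $1/2$ in this
display is optimal already at $t=0$. Proposition~\ref{prop:lower} shows that
the first factor cannot be replaced by a power of $\Theta$.

\medskip
The main step is to show that the Stein velocity stays small. It solves a
Volterra equation. Near any state with small probability flux, the memory
kernel is close to minus an autocorrelation function, and so it cannot amplify
its input. This argument needs no spectral gap. It combines the
fluctuation--dissipation relation with the classical energy method for kernels
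of positive type \cite{GLS}.

We also need to know that a small velocity has a small effect over
exponentially long times. For finite Markov chains, small relative changes of
the transition probabilities have a small effect whatever the mixing time
\cite{OC,SV,TVW}. Section~\ref{sec:perturb} proves the version for diffusions
with adapted drifts that our argument requires.

\subsection{Organization}

Sections~\ref{sec:setup} and~\ref{sec:assumptions} fix the notation and the
assumptions. Sections~\ref{sec:semigroup} and~\ref{sec:perturb} contain the
linear estimates. The three theorems are proved in
Sections~\ref{sec:ksd}--\ref{sec:poc}. Section~\ref{sec:examples} gives
examples, and Section~\ref{sec:discussion} describes the limits of the results.
Two auxiliary lemmas are proved in the appendices.

\section{Setup and notation}\label{sec:setup}

Let $\cH^d$ be the vector-valued reproducing kernel Hilbert space of $k$. Put
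\[
 \cT\phi=\nabla\cdot\phi-\nabla V\cdot\phi,\qquad
 \xi(x)=-k(\cdot,x)\nabla V(x)+\nabla_2k(\cdot,x)\in\cH^d .
\]
Then $\la\phi,\xi(x)\ra=\cT\phi(x)$ and $v_\mu=\mu(\xi)$. As in \cite{BK},
\[
 \KSD(\mu\|\pi)=\|v_\mu\|,\qquad \KSD_\pi(\mu,\mu')=\|v_\mu-v_{\mu'}\| .
\]
We abbreviate $v_t=v_{\mu^N_t}$, write $X_{1:n}=(X_1,\dots,X_n)$, and let
$(\cF_t)$ be the filtration of the particle system. Set
$\cL=\Delta-\nabla V\cdot\nabla$, $P_t=e^{t\cL}$, $\la x\ra=1+|x|$, and
\[
 h^x_t=\frac{dP_t(x,\cdot)}{d\pi},\qquad
 \Gamma_t(x)=\sup_{|g|\le1}|\nabla P_tg(x)| .
\]
Operators and gradients of Hilbert-valued functions carry the Hilbert--Schmidt
norm. For random variables, $\|\cdot\|_p$ is the $L^p(\PP)$ norm. For a
function $u$ of time, set
\[
 [u]_{r,t}=\max_{j\in\mathbb Z}\|u\|_{L^2([j,j+1]\cap[r,t])},\qquad
 \Sigma_{r,t}(u)=\sum_{j\in\mathbb Z}\|u\|_{L^2([j,j+1]\cap[r,t])}.
\]
Both vanish if $t\le r$. We have $\int_r^t|u||u'|\le[u]_{r,t}\Sigma_{r,t}(u')$
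and $\|u\|_{L^2(r,t)}\le\Sigma_{r,t}(u)$.

The proofs use a level $\Lambda\ge\Theta\ge3$ and time intervals of length at
most $e^\Lambda$. We write
\[
 Z\prec y\quad\text{if}\quad\|Z\|_\Lambda\le\Lambda^Cy,
 \qquad\text{and set}\qquad\rho=N^{-1/2}+e^{-\Lambda}.
\]
An event holds \emph{with high probability} (w.h.p.) if it fails with
probability at most $Ce^{-\Lambda}$. A function $g$ with values in a separable
Hilbert space has \emph{size} $B$ if $\|g(x)\|\le B(\Lambda\la x\ra)^C$. Only
finitely many absolute exponents $C$ occur in this definition. We use three
elementary facts.

\begin{itemize}
\item[(F1)] If $t-r\le e^\Lambda$, then
$\|[u]_{r,t}\|_\Lambda\le C\sup_{r\le s\le t}\|u_s\|_\Lambda$. Indeed, the
maximum has at most $e^\Lambda+2$ terms.
\item[(F2)] Let $Z_\theta\prec1$ uniformly, where $\theta$ consists of at most
three integer or real variables in $[0,e^\Lambda]$. By Markov's inequality,
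w.h.p.\ the $L^\Lambda$ norm of $\theta\mapsto Z_\theta$ is at most
$A=\Lambda^C$. On this event, for all values of the integer variables, the
$L^2$ norm of $Z$ over every unit cube in the real variables is at most $A$.
We then say that $Z\le A$ \emph{in mean}. The statement ``$Z\le Ay$ in mean''
refers to $Z/y$.
\item[(F3)] Suppose $Z\le\Lambda^Cy$ w.h.p.\ at every level
$\Lambda\ge\Lambda_0$, where $Z\ge0$, $y\ge e^{-\Lambda_0}$ and
$\|Z\|_p\le(p\Lambda_0)^C$ for all $p$. Then $Z\prec y$ at these levels. To see
this, use the level $\Lambda^3$ and apply Cauchy--Schwarz on the exceptional
event.
\end{itemize}

\section{Assumptions and moment bounds}\label{sec:assumptions}

Fix $\Theta\ge3$ and $N\ge4$. The following three assumptions hold throughout.

\begin{assumption}[Target]\label{ass:V}
The potential is smooth, $\min V=0$, and
\begin{equation}\label{eq:V}
 d\le\Theta,\qquad\|\nabla^2V\|_{\rm op}\le\Theta,\qquad
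 x\cdot\nabla V(x)\ge|x|^2/\Theta-\Theta .
\end{equation}
Moreover, $\lambda_m\ge1/\Theta$ for some $m\le\Theta$.
\end{assumption}

\begin{assumption}[Kernel and noise]\label{ass:k}
The kernel is symmetric, positive definite and $C^4$. Its derivatives of orders
$0$ to $4$ are bounded by $\Theta$. Also $\Theta^{-1}\le\varepsilon\le\Theta$, and
\[
 C^\star(x):=\nabla_2k(x,x)\cdot\nabla V(x)+k(x,x)\Delta V(x)-\Delta_2k(x,x)\le\Theta .
\]
\end{assumption}

\begin{assumption}[Initial configuration]\label{ass:init}
$\|X_i(0)\|_p\le\Theta\sqrt p$ for all $i$ and all $p\ge2$. The initial
positions may be dependent or deterministic.
\end{assumption}

By \eqref{eq:V}, the functions $\la x\ra^2$, $1+|\nabla V|^2$ and $1+V$ agree up
to factors $\Theta^C$, and $\cL$ has discrete spectrum. The Lyapunov criteria
of \cite{BBCG,CGW} show that $\pi$ satisfies an LSI and that
\begin{equation}\label{eq:gap}
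 \lambda_1\ge e^{-\Theta^C};
\end{equation}
the constants are worked out in \cite{RRT}. We use the LSI only qualitatively,
in order to quote \cite{BK}. Only the logarithm of \eqref{eq:gap} enters our
error bounds. The drift in \eqref{eq:particles} is locally Lipschitz with
linear growth, so the system is well posed.

\emph{In all proofs we take $\varepsilon=1$.} This amounts to changing time and
replacing $k$ by $k/\varepsilon$ and $\Theta$ by $\Theta^2$. We write $\kappa^2$
for the supremum of the new kernel, so that
$\kappa^2=\|k\|_\infty/\varepsilon$ in the original variables. The reproducing
identities (see \cite[Lemma B.2]{BK}) give
\[
 \|\phi\|_\infty\le\kappa\|\phi\|,\qquad
 \|\nabla\phi\|_\infty\le\Theta^C\|\phi\|,\qquad
 \|\xi(x)\|+\|\nabla\xi(x)\|\le\Theta^C\la x\ra .
\]

\begin{lemma}[Uniform moments]\label{lem:moments}
Let $u$ be progressively measurable, and let
\begin{equation}\label{eq:perturbed}
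 dX_t=\{u_t-\nabla V(X_t)\}\,dt+\sqrt2\,dW_t .
\end{equation}
Then, for $p\ge2$ and $t\ge0$,
\[
 \Bigl\|\sup_{t\le s\le t+1}|X_s|\Bigr\|_p
 \le\Theta^C\Bigl(\sqrt p+\|X_0\|_p+\sup_j\|[u]_{j,j+1}\|_p\Bigr).
\]
The particle system satisfies $\|X_i(t)\|_p+\|v_t\|_p\le\Theta^C\sqrt p$ for all
$i$ and $t$. The same moment bound holds under $\pi$.
\end{lemma}

\begin{proof}
With $c=\Theta^{-C}$, It\^o's formula gives
\[
 dV(X)\le\{\tfrac12|u|^2+\Theta^C-cV-\tfrac14|\nabla V|^2\}\,dt+\sqrt2\,\nabla V\cdot dW .
\]
For $s\le t+1$ let $M_s=\sqrt2\int_0^se^{-c(t+1-r)}\nabla V(X_r)\cdot dW_r$. For
$s\in[t,t+1]$ we obtain
\[
 e^{-c}V(X_s)\le V(X_0)+\Theta^C+\int_0^{t+1}e^{-c(t+1-r)}|u_r|^2dr
 +\sup\bigl(M-\tfrac18\la M\ra\bigr).
\]
The last term exceeds $y$ with probability at most $e^{-y/4}$. Taking
$L^{p/2}$ norms proves the first claim.

For the particles, apply the same argument to $\mu^N_t(V)$, a Lyapunov function
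familiar from \cite{LLN}. With $a=\int\nabla_2k(\cdot,y)\mu^N_t(dy)$, the
interaction contributes
\[
 \mu^N_t(v_t\cdot\nabla V)=\la v_t,a-v_t\ra\le\|a\|^2/4\le\Theta^C .
\]
Hence $\|\mu^N_t(V)\|_p\le\Theta^Cp$, which bounds $v_t$. The first claim with
$u=v_t(X_i)$ now bounds $X_i$. For $\pi$, take $u=0$ and let $t\to\infty$.
\end{proof}

\section{The Langevin semigroup with few slow modes}\label{sec:semigroup}

The Hessian bound gives the standard estimates \cite[Theorem 4.7.2]{BGL}
\begin{equation}\label{eq:grad}
 |\nabla P_tf|^2\le e^{2\Theta t}P_t|\nabla f|^2,\qquad
 |\nabla P_tf|^2\le(\Theta+1/t)\,P_t(f^2).
\end{equation}
They extend to Hilbert-valued $f$ by summing over a basis.

\begin{lemma}[Heat kernel]\label{lem:heat}
With $\vartheta(x)=(\Theta\la x\ra)^C$,
\[
 \|h^x_t\|_\infty\le e^{\vartheta(x)}\quad(t\ge1),\qquad
 \|\cL h^x_t\|_{L^1(\pi)}\le6\vartheta(x)/t\quad(t\ge2).
\]
\end{lemma}

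\begin{proof}
Conjugation by $e^{-V/2}$ turns $\cL$ into
$\Delta-\frac14|\nabla V|^2+\frac12\Delta V$. The Feynman--Kac formula therefore gives
\[
 h^x_t(y)\le\Bigl(\int e^{-V}\Bigr)\,t^{-d/2}
 \exp\Bigl\{\frac{td\Theta+V(x)+V(y)}2-\frac{|x-y|^2}{4t}\Bigr\}.
\]
Take $t=1/(2\Theta)$ and use $V(y)\le2V(x)+\Theta|x-y|^2$. This proves the first
bound, since $\|h^x_t\|_\infty$ is nonincreasing in $t$.

For $|g|\le1$, the function $F(z)=\la h^x_1,e^{z\cL}g\ra_{L^2(\pi)}$ is analytic
in the right half-plane. It is bounded there by $e^{\vartheta(x)}$, and by $1$
on the positive axis. The three-lines theorem in the variable $\log z$ gives
$|F|\le e$ on the disc with centre $t-1$ and radius $(t-1)/\vartheta(x)$.
Cauchy's estimate bounds $F'(t-1)=\int g\,\cL h^x_t\,d\pi$ as claimed.
\end{proof}

The next lemma is the only place where the bound on $\lambda_m$ is used.

\begin{lemma}[Approximate finite rank]\label{lem:rank}
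For each $R\ge\Theta$ there is an integer $2\le\tau\le R^C$ with the following
properties.
\begin{itemize}
\item[(a)] There is a measure $\nu$ of mass at most $2m$, supported in
$\{|z|\le R^C\}$, such that
\begin{equation}\label{eq:cover}
 \int\frac{d\nu}\psi\ge\frac1{4P_\tau\psi(x)}
 \qquad\text{for all }|x|\le R\text{ and all measurable }\psi>0 .
\end{equation}
\item[(b)] There are $g_1,\dots,g_m$, bounded by $1$, such that for $|x|\le R$
and $t\ge\tau$,
\[
 \Gamma_t(x)\le2\sum_{a=1}^m|\nabla P_tg_a(x)|+e^{-R}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Every bounded set in an $m$-dimensional space contains $m$ points that span it
with coefficients in $[-2,2]$. Indeed, choose points of nearly maximal
determinant in its span and use Cramer's rule. This is the barycentric spanner
of \cite{AK}. Let $\Pi$ be the projection onto the first $m$ eigenfunctions.

(a) Apply this fact to $\{\Pi h^x_\tau:|x|\le R\}$ to obtain points
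$x_1,\dots,x_m$. We have
$\|(1-\Pi)h^x_\tau\|_{L^2(\pi)}\le e^{\vartheta(x)-(\tau-1)/\Theta}$. For a
suitable $\tau$, it follows that $h^x_\tau\le2\sum_ah^{x_a}_\tau$ up to an error
of $L^1(\pi)$ norm at most $1/4$. By Lemma~\ref{lem:moments}, a ball of radius
$R^C$ carries mass at least $3/4$ under every $P_\tau(x,\cdot)$ with $|x|\le R$.
Let $\nu$ be the restriction of $2\sum_aP_\tau(x_a,\cdot)$ to this ball. Then
$\nu\wedge P_\tau(x,\cdot)$ has mass at least $1/2$, and Cauchy--Schwarz for
this measure gives \eqref{eq:cover}.

(b) Apply the same fact to $\{\Pi g:|g|\le1\}$. For each such $g$ there are
$|c_a|\le2$ for which $f=g-\sum_ac_ag_a$ satisfies $\Pi f=0$. By \eqref{eq:grad},
\[
 |\nabla P_tf(x)|^2\le(\Theta+1)P_1[(P_{t-1}f)^2](x)
 \le(\Theta+1)(1+2m)^2e^{\vartheta(x)-2(t-1)/\Theta}.
\]
This is at most $e^{-2R}$ for $t\ge\tau$, if $\tau$ was chosen large enough.
\end{proof}

For $\eta>0$, define $\Phi_\eta$ by $\Phi_\eta(0)=\Phi_\eta'(0)=0$ and
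\[
 \Phi_\eta''(y)=\frac1{|y|+\eta},\qquad\text{so that}\qquad
 |\Phi_\eta'(y)|=\log(1+|y|/\eta).
\]
Entropy dissipation suggests that the probability flux at time $t$ is at most of
order $t^{-1/2}$. The next proposition improves this to $t^{-1}$, which is
square integrable in time.

\begin{proposition}[Decay of the flux]\label{prop:flux}
For all $x$ and all $t\ge2$,
\[
 \int\la y\ra\,|\nabla h^x_t(y)|\,\pi(dy)\le\frac{(\Theta+|x|+\log t)^C}t .
\]
\end{proposition}

\begin{proof}
Let $f=h^x_t$ and $\eta=1/t$. The spectral theorem gives
$\|\nabla f\|_{L^2(\pi)}\le e^{\vartheta(x)}$. Since $\pi$ has Gaussian tails, we
can choose $R=(\Theta+|x|+\log t)^C$ so that the region $|y|>R$ contributes at
most $1/t$. It remains to bound $F=\int_{|y|\le R}|\nabla f|\,d\pi$.

For each $z$, integration by parts and Lemma~\ref{lem:heat} give
\[
 \int\frac{|\nabla f|^2}{|f-f(z)|+\eta}\,d\pi
 =-\int\Phi_\eta'(f-f(z))\,\cL f\,d\pi\le\frac{R^C}t .
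\]
Integrate against $\nu(dz)$ and use \eqref{eq:cover}. With
$D(y)=\int|f(y)-f(z)|P_\tau(y,dz)$, we get
\begin{equation}\label{eq:flux1}
 \int_{|y|\le R}\frac{|\nabla f|^2}{D+\eta}\,d\pi\le\frac{R^C}t .
\end{equation}
We bound $\pi(D)$ by an argument of Ledoux \cite{Led}. Duality and
\eqref{eq:grad} give
\[
 \|P_\tau\psi-\psi\|_{L^1(\pi)}
 =\sup_{|g|\le1}\int_0^\tau\pi(\nabla\psi\cdot\nabla P_sg)\,ds
 \le R^C\|\nabla\psi\|_{L^1(\pi)} .
\]
Take $\psi=\min\{(f-c)_+/\delta,1\}$, integrate over $c\in\R$, and let
$\delta\downarrow0$. By Fatou's lemma,
\[
 \pi(D)=\int_\R\|P_\tau\one_{f>c}-\one_{f>c}\|_{L^1(\pi)}\,dc
 \le R^C\|\nabla f\|_{L^1(\pi)}\le R^C(F+1/t).
\]
Cauchy--Schwarz in \eqref{eq:flux1} now yields $F^2\le R^Ct^{-1}(F+1/t)$. Hence
$F\le R^C/t$.
\end{proof}

Set $\xi_u=P_u\xi$, and let $G_u(x)$ be the operator
$\phi\mapsto(\phi(x)\cdot\nabla)\xi_u(x)$ on $\cH^d$.

\begin{corollary}\label{cor:size}
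For $0\le u\le e^\Lambda$, the functions $\xi_u$, $\nabla\xi_u$ and $G_u$ have
size $1/(1+u)$.
\end{corollary}

\begin{proof}
For $u\ge2$, use $\xi_u(x)=-\int k(\cdot,y)\nabla h^x_u(y)\,\pi(dy)$ and
Proposition~\ref{prop:flux}. For $u\le2$, use Lemma~\ref{lem:moments}. To bound
the gradient, use the first estimate in \eqref{eq:grad} if $u\le1/\Theta$.
Otherwise apply the second to $\xi_u=P_{1/\Theta}\xi_{u-1/\Theta}$. Finally,
$\|G_u\|\le\kappa\|\nabla\xi_u\|$.
\end{proof}

\section{The accumulated effect of a small velocity}\label{sec:perturb}

The quantity $\Gamma_{t-s}(X_s)$ measures how much a push at time $s$ can change
the law at time $t$. We show that its sum along a trajectory is polynomial, even
when the trajectory is exponentially long.

\begin{proposition}[Total sensitivity]\label{prop:sens}
There is an absolute constant $C_0$ such that the following holds with
$\delta_0=\Lambda^{-C_0}$. Let $X$ solve \eqref{eq:perturbed} on $[r,t]$, where
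$t-r\le e^\Lambda$. Suppose that $\|X_r\|_p\le\Theta^C\sqrt p$ for all $p\ge2$,
and that $[u]_{r,t}\le\Theta\delta_0$ almost surely. Then
\[
 \Sigma_{r,t-1}\bigl(s\mapsto\Gamma_{t-s}(X_s)\bigr)\prec1 .
\]
\end{proposition}

\begin{proof}
\emph{Step 1: reduction to one test function.}
Shifting the time grid changes $[\cdot]$ and $\Sigma$ by at most a factor $2$,
so take $r=0$. By Lemma~\ref{lem:moments}, there is $R=\Lambda^C\ge\Lambda$ with
$\PP(\sup_{s\le t}|X_s|>R)\le e^{-3\Lambda^2}$. For $s\ge1$ we have
$\Gamma_s\le\sqrt{\Theta+1}$. The sum is therefore always at most
$e^{2\Lambda}$, and the exceptional event is negligible in $L^\Lambda$.

Take $\tau$ and $\nu$ from Lemma~\ref{lem:rank}. Put
$J=\lfloor t/\tau\rfloor-1$ and $I_j=[j\tau,(j+1)\tau]$. Times after $J\tau$
contribute at most $\Lambda^C$, so we may assume $J\ge1$. Fix $|g|\le1$ and define
\[
 f_s=P_{t-s}g,\qquad
 \omega_j=\Bigl(\int_{I_j}|\nabla f_s(X_s)|^2ds\Bigr)^{1/2},\qquad
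 \sigma=J\wedge\min\{j:|X_{j\tau}|>R\}.
\]
By Lemma~\ref{lem:rank}(b), it suffices to prove $\sum_{j<\sigma}\omega_j\prec1$.

We use the energy inequality for increasing processes. It states that if
$a_j\in[0,c]$ is $\cF_{(j+1)\tau}$-measurable and
$\E[\sum_{j\ge i}a_j\mid\cF_{i\tau}]\le c$ for all $i$, then
$\E(\sum_ja_j)^p\le p!\,(2c)^p$. Since $\omega_j\le\Lambda^C$, it remains to show
\[
 S:=\E\Bigl[\sum_{i\le j<\sigma}\omega_j\Bigm|\cF_{i\tau}\Bigr]\le\Lambda^C .
\]
Below, $\E'$ denotes this conditional expectation, and sums run over
$i\le j<\sigma$.

\emph{Step 2: an occupation estimate.}
The process $Y_s=f_s(X_s)$ lies in $[-1,1]$ and satisfies
$dY=u\cdot\nabla f\,ds+\sqrt2\,\nabla f\cdot dW$. The total variation of its
drift on $I_j$ is at most $\delta\omega_j$, where
$\delta=2\Theta\delta_0\sqrt\tau$. For $z$ in the support of $\nu$, put
$c_j(z)=f_{(j+1)\tau}(z)$. By Lemma~\ref{lem:heat}, the sequence
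$(c_j(z))_{j<J}$ has total variation at most $6\vartheta(z)\log t\le\Lambda^C$.

Let $\eta=e^{-\Lambda}$, so that $|\Phi_\eta'|\le2\Lambda$ on $[-2,2]$. Apply
It\^o's formula to $\Phi_\eta(Y_s-c_j(z))$ on $I_j$ and sum over $j$. The
boundary terms telescope up to the changes in $c_j$, which gives
\[
 \E'\sum_j\int_{I_j}\frac{|\nabla f_s(X_s)|^2}{|Y_s-c_j(z)|+\eta}\,ds
 \le\Lambda^C(1+\delta S).
\]
Integrate against $\nu(dz)$ and use \eqref{eq:cover} at the point $X_{j\tau}$.
We obtain
\begin{equation}\label{eq:occ}
 \E'\sum_j\frac{\omega_j^2}{O_j+D_j+\eta}\le\Lambda^C(1+\delta S),
\end{equation}
where $O_j=\sup_{s\in I_j}|Y_s-Y_{j\tau}|$ and
$D_j=\int|c_j(z)-Y_{j\tau}|\,P_\tau(X_{j\tau},dz)$.

\emph{Step 3: closing the estimate.}
Suppose $(\Lambda+1)\delta\le1$. Davis's inequality gives
$\E[O_j\mid\cF_{j\tau}]\le C\,\E[\omega_j\mid\cF_{j\tau}]$. Let $Z_j$ be the
Girsanov density that removes $u$ on $I_j$. Then
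$\E[Z_j^{\Lambda+1}\mid\cF_{j\tau}]\le e^{1/4}$, and
$Z_j\le e+\eta Z_j^{\Lambda+1}$. Consequently
\[
 D_j=\E\bigl[Z_j\,|Y_{(j+1)\tau}-Y_{j\tau}|\bigm|\cF_{j\tau}\bigr]
 \le e\,\E[O_j\mid\cF_{j\tau}]+3\eta .
\]
As $J\eta\le1$, we get $\E'\sum_j(O_j+D_j+\eta)\le C(1+S)$. Cauchy--Schwarz and
\eqref{eq:occ} give
\[
 S^2\le\Lambda^C(1+\delta S)(1+S).
\]
Here $S$ is finite, and neither $\tau$ nor $C$ depends on $C_0$. For $C_0$ large
the quadratic term on the right is absorbed, and $S\le\Lambda^C$.
\end{proof}

We now compare the particles with independent diffusions. Let $\bar v_s$ be
either zero or a mean-field velocity $v_{\mu_s}$. In the second case assume
\begin{equation}\label{eq:vbar}
 \|\bar v_s\|\le\Lambda^C/(1+s)\qquad(0\le s\le e^\Lambda);
\end{equation}
we verify this in Section~\ref{sec:poc}. Let $U_{s,t}$ be the transition
operators of the diffusion with drift $\bar v_s-\nabla V$, and put
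$w_s=v_s-\bar v_s$.

\begin{proposition}[Comparison with independent particles]\label{prop:compare}
Let $0\le r\le t\le e^\Lambda$. If $\bar v=0$, it is enough that
$t-r\le e^\Lambda$. For $g$ of size $1$,
\begin{equation}\label{eq:emp}
 \one_{\{[v]_{r,t}\le\delta_0\}}\,
 \frac{\|\mu^N_t(g)-\mu^N_r(U_{r,t}g)\|}{[w]_{r,t}+\rho}\prec1 .
\end{equation}
For $n\le N$,
\begin{equation}\label{eq:tv}
 \E\Bigl\|\Law(X_{1:n}(t)\mid\cF_r)-\bigotimes_{i\le n}U_{r,t}(X_i(r),\cdot)\Bigr\|_\TV
 \le n\Lambda^C\sup_{r\le s\le t}\|w_s\|_\Lambda+\PP([v]_{r,t}>\delta_0).
\end{equation}
\end{proposition}

\begin{proof}
Let $\sigma=\inf\{s:[v]_{r,s}>\delta_0\}$. Let $\tilde X_i$ equal $X_i$ up to
time $\sigma$ and follow the Langevin equation afterwards.
Proposition~\ref{prop:sens} applies to each $\tilde X_i$.

Put $\Gamma^U_{s,t}=\sup_{|g|\le1}|\nabla U_{s,t}g|$. The drift defining $U$ is
$\Lambda^C$-Lipschitz, so Bismut's formula gives
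$\Gamma^U_{s,t}\le\Lambda^C(1+(t-s)^{-1/2})$. Duhamel's formula
$U_{s,t}g=P_{t-s}g+\int_s^tP_{u-s}(\bar v_u\cdot\nabla U_{u,t}g)\,du$ then gives
\[
 \Gamma^U_{s,t}(x)\le\Gamma_{t-s}(x)
 +\Lambda^C\int_s^t\Gamma_{u-s}(x)\,\frac{1+(t-u)^{-1/2}}{1+u}\,du .
\]
The part of the integral with $u\le s+1$ is at most $\Lambda^C/(1+s)$. For the
rest, use Minkowski's inequality and Proposition~\ref{prop:sens} with terminal
time $u$. Since $\int_r^t(1+u)^{-1}du\le2\Lambda$, we obtain
\begin{equation}\label{eq:sensU}
 \Sigma_{r,t-1}\bigl(s\mapsto\Gamma^U_{s,t}(\tilde X_i(s))\bigr)\prec1 .
\end{equation}

To prove \eqref{eq:emp}, first cut $g$ off outside a ball of radius $\Lambda^C$.
By Lemma~\ref{lem:moments}, this changes the numerator by $\prec e^{-\Lambda}$.
We may therefore assume $\|g\|\le1$. Let $f_s=U_{s,t}g$ and
$\Sigma_i=\Sigma_{r,t}(\nabla f_s(\tilde X_i(s)))$. We claim that
$\Sigma_i\prec1$.

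Since $\|\nabla f_s\|\le\sqrt d\,\Gamma^U_{s,t}$, only the last unit of time is
not covered by \eqref{eq:sensU}. For $t'<t$ let
$Q=\int_{r\vee(t-1)}^{t'}\|\nabla f_s(\tilde X_i)\|^2ds$, which is bounded.
It\^o's formula for $\|f_s(\tilde X_i)\|^2$ gives
$2Q\le1+\Lambda^CQ^{1/2}+|M|$, where $M$ is a martingale with
$\la M\ra\le8Q$. The Burkholder--Davis--Gundy (BDG) inequality gives $Q\prec1$
uniformly in $t'$, and the claim follows.

On $\{[v]_{r,t}\le\delta_0\}$, It\^o's formula gives
\[
 \mu^N_t(g)-\mu^N_r(f_r)
 =\frac1N\sum_i\int_r^t(w_s\cdot\nabla f_s)(\tilde X_i)\,ds
 +\frac{\sqrt2}N\sum_i\int_r^t\nabla f_s(\tilde X_i)\,dW_i .
\]
For merely measurable $g$, note that $f_s(\tilde X_i(s))\to g(\tilde X_i(t))$
by martingale convergence and Girsanov's theorem. The first term is bounded by
$\kappa[w]_{r,t}N^{-1}\sum_i\Sigma_i$. The second has quadratic variation at
most $2N^{-2}\sum_i\Sigma_i^2$, so it is $\prec N^{-1/2}$ by BDG. This proves
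\eqref{eq:emp}.

For \eqref{eq:tv}, let $g:(\R^d)^n\to[0,1]$ be continuous and set
$F_s=U_{s,t}^{\otimes n}g$. Then $|\nabla_iF_s|\le\Gamma^U_{s,t}(x_i)$. By
It\^o's formula stopped at $\sigma$, the difference
$|\E[g(X_{1:n}(t))\mid\cF_r]-F_r(X_{1:n}(r))|$ is at most
\[
 \PP(\sigma<t\mid\cF_r)+\kappa\sum_{i\le n}
 \E\Bigl[\int_r^t\|w_s\|\,\Gamma^U_{s,t}(\tilde X_i(s))\,ds\Bigm|\cF_r\Bigr].
\]
This bound does not depend on $g$. Take expectations. On $[r,t-1]$, use
\eqref{eq:sensU}, (F1) and Cauchy--Schwarz. On the last unit of time, use the
integrability of $(t-s)^{-1/2}$.
\end{proof}

\section{Last-iterate decay of the Stein discrepancy}\label{sec:ksd}

\begin{theorem}[Last-iterate KSD bound]\label{thm:ksd}
Let $2\le T\le\sqrt N$. For all $t\ge T$ and $p\ge2$,
\[
 \bigl\|\KSD(\mu^N_t\|\pi)\bigr\|_p\le\frac{(\Theta+p+\log T)^C}T .
\]
\end{theorem}

\subsection{The Volterra equation and the sign of its kernel}

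It\^o's formula for $s\mapsto\mu^N_s(\xi_{t-s})$ gives, for $a\le t$,
\begin{equation}\label{eq:volterra}
 v_t=\mu^N_a(\xi_{t-a})+\int_a^t\mu^N_s(G_{t-s})\,v_s\,ds+M_{a,t},
\end{equation}
where $M_{a,t}=\frac{\sqrt2}N\sum_i\int_a^t\nabla\xi_{t-s}(X_i(s))\,dW_i(s)$.
By Corollary~\ref{cor:size} and BDG, $M_{a,t}\prec N^{-1/2}$ for
$t\le e^\Lambda$. Gr\"onwall's lemma is of no use here, because the kernel is
large. We use its sign instead.

\begin{lemma}[Sign of the kernel]\label{lem:sign}
Let $\mu$ be a finitely supported probability measure, let
$2\le r\le t\le e^\Lambda$, and let $\phi\in L^2([r,t];\cH^d)$. Then
\[
 \iint_{r<s<s'<t}\la\phi_{s'},(\mu P_s)(G_{s'-s})\,\phi_s\ra\,ds\,ds'
 \le\frac{\Lambda^C\mu(\la x\ra^C)}r\Bigl(\int_r^t\|\phi_s\|\,ds\Bigr)^2 .
\]
\end{lemma}

\begin{proof}
Write $\mu P_s=f_s\pi$ and $\psi=P_{s'-s}\cT\phi_{s'}$. The integrand equals
\[
 \int\phi_s\cdot\nabla\psi\;f_s\,d\pi
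 =-\int\psi\,\cT\phi_s\;f_s\,d\pi-\int\psi\,\phi_s\cdot\nabla f_s\,d\pi .
\]
Let $Y$ be a Langevin diffusion with initial law $\mu$. The first term is
$-\E[\cT\phi_s(Y_s)\,\cT\phi_{s'}(Y_{s'})]$. Its double integral is
\[
 -\tfrac12\,\E\Bigl(\int_r^t\cT\phi_s(Y_s)\,ds\Bigr)^2\le0 .
\]
For the second term, use $|\psi(y)|\le\Theta^C\la y\ra\|\phi_{s'}\|$ and
Proposition~\ref{prop:flux}.
\end{proof}

The lemma is deterministic, so it can be applied pathwise to random $\mu$ and
$\phi$. Write
\[
 \Delta_{b,s}(g)=\mu^N_s(g)-\mu^N_b(P_{s-b}g).
\]
Given an integer $A$, define
\begin{equation}\label{eq:scales}
 \ell=64A^2,\qquad L=\ell^2,\qquad\delta_1=\min\{\delta_0,(12AL)^{-1}\}.
\end{equation}

\begin{lemma}[Energy estimate]\label{lem:energy}
Suppose $A\ge\Lambda^C$ and $\rho\le\delta_1$. Then w.h.p.\ the following holds
for all integers $0\le b\le a$ and $r=a+\ell$, and all real $t\le e^\Lambda$, with
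\[
 r\le t\le r+2L,\qquad r-b\ge12AL,\qquad[v]_{b,t}\le\delta_1 .
\]
If $\phi\in L^2([a,t];\cH^d)$ satisfies
$\phi_{s'}=F_{s'}+\int_a^{s'}\mu^N_s(G_{s'-s})\phi_s\,ds$ for $s'\in[r,t]$, then
\[
 \|\phi\|_{L^2(r,t)}\le2\|F\|_{L^2(r,t)}+2A\|\phi\|_{L^2(a,r)} .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:moments}, Corollary~\ref{cor:size}, \eqref{eq:emp} with
$\bar v=0$, and (F2), the following three bounds hold w.h.p.\ for all integers
$b,r\le e^\Lambda$. The factor $\Lambda^C\mu^N_b(\la x\ra^C)$ in
Lemma~\ref{lem:sign} is at most $A$. Next,
\[
 \int_0^r\int_r^{e^\Lambda}\|\mu^N_s(G_{s'-s})\|^2\,ds'\,ds\le A^2,
\]
because the same integral of $(1+s'-s)^{-2}$ is at most $2\Lambda$. Finally,
$\|\Delta_{b,s}(G_u)\|\le A([v]_{b,s}+\rho)$ in mean, wherever
$[v]_{b,s}\le\delta_0$.

Pair the equation with $\phi_{s'}$ and integrate over $[r,t]$. Put
$E=\|\phi\|_{L^2(r,t)}$. The forcing and the range $s<r$ contribute at most
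$E\,(\|F\|_{L^2(r,t)}+A\|\phi\|_{L^2(a,r)})$. In the range $s>r$, write
$\mu^N_s=\mu^N_bP_{s-b}+\Delta_{b,s}$. By Lemma~\ref{lem:sign}, the first part
contributes at most $2ALE^2/(r-b)\le E^2/6$. By Cauchy--Schwarz, the second
contributes at most $2AL(\delta_1+\rho)E^2\le E^2/3$. Absorbing these two terms
proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ksd}}

By the Markov property and Lemma~\ref{lem:moments}, we may assume $t=T$. Let
$\Lambda\ge\Theta+\log(2T)$. By (F3), it suffices to prove
$\|v_T\|\le\Lambda^C/T$ w.h.p. We may assume that $T$ exceeds any fixed power of
$\Lambda$, since otherwise Lemma~\ref{lem:moments} gives the claim. Note that
$\rho\le2/T$. All times below lie in $[0,2T]$.

\emph{Step 1: the total energy is bounded.}
Apply Lemma~\ref{lem:FK} conditionally on $\cF_0$, with $\mu_t\equiv\pi$,
$t_1=1$ and $g=1$. By Lemma~\ref{lem:heat} we can take
$K=\exp\sum_i\vartheta(X_i(0))$. In the notation of that lemma,
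\[
 \E\Bigl[\exp\Bigl(N\int_1^{2T}\|v_s\|^2ds-2\Theta T-\Xi_1\Bigr)\Bigm|\cF_0\Bigr]\le K,
 \qquad\E\,e^{\Xi_1-\la\mathsf M\ra_1}\le1 .
\]
Markov's inequality, used twice, shows that w.h.p.
\[
 N\int_1^{2T}\|v_s\|^2ds\le\log K+2\Theta T+\la\mathsf M\ra_1+2\Lambda .
\]
The right side is $\prec N$ by Lemma~\ref{lem:moments}.

We can now fix an integer $A$, bounded by a power of $\Lambda$, such that
w.h.p.\ the conclusion of Lemma~\ref{lem:energy} holds,
$\int_0^{2T}\|v_s\|^2ds\le A$, and in mean
\[
 \|\mu^N_b(\xi_u)\|\le\frac A{1+u},\qquad
 \|M_{a,s}\|\le\frac A{2T},\qquad
 \|\Delta_{b,a}(\xi_u)\|\le\frac A{1+u}\Bigl([v]_{b,a}+\frac1{2T}\Bigr).
\]
Here $b\le a$ are integers, and the last bound applies when
$[v]_{b,a}\le\delta_0$. Steps 2 and 3 are pathwise on this event.

\emph{Step 2: a small velocity becomes smaller.}
Consider the windows $J_j=[jL,(j+1)L]$, and put $e_j=\|v\|_{L^2(J_j)}$. For
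$0<\beta\le\delta_1$ let $q=q(\beta)=\lceil33A/\beta\rceil$. We claim that
\begin{equation}\label{eq:step}
 \max\{e_{j-q},\dots,e_{j-1}\}\le\beta\quad\Longrightarrow\quad e_j\le\tfrac34\beta .
\end{equation}
Split $J_{j-1}$ into $\ell$ intervals of length $\ell$. One of them, say
$[a,r]$, satisfies $\|v\|_{L^2(a,r)}\le\beta/\sqrt\ell$. Put $b=(j-q)L$, so that
$r-b\ge32AL/\beta$. Let $t\in J_j$ be such that $\|v\|_{L^2(jL,t)}\le\beta$.
Then $[v]_{b,t}\le\beta$. By \eqref{eq:volterra}, Lemma~\ref{lem:energy} applies
to $\phi=v$ with
\[
 F_s=\mu^N_b(\xi_{s-b})+\Delta_{b,a}(\xi_{s-a})+M_{a,s}.
\]
For $s\in[r,t]$ we have $s-a\ge\ell$. Since also $1/(2T)\le1/(r-b)$,
\[
 \|F\|_{L^2(r,t)}\le\frac{A\beta}{\sqrt\ell}+\frac{4AL}{r-b}\le\frac\beta4 .
\]
Therefore $\|v\|_{L^2(jL,t)}\le\beta/2+2A\beta/\sqrt\ell=3\beta/4$. By continuity
in $t$, this bound holds up to the end of $J_j$. This proves \eqref{eq:step}.

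\emph{Step 3: iteration.}
At most $A/\delta_1^2$ windows have $e_j>\delta_1$. Hence the first $\Lambda^C$
windows contain $q(\delta_1)$ consecutive ones with $e_j\le\delta_1$. By
\eqref{eq:step} and induction, all later windows have $e_j\le\frac34\delta_1$.
Repeat this argument with $\beta=(3/4)^i\delta_1$ for $i=1,2,\dots$. The numbers
$q(\beta)$ grow geometrically, so $e_j\le\beta$ for all
$j\ge\Lambda^C+CA/\beta$. With $b=\lceil T/2\rceil$, it follows that
$[v]_{b,T}\le CAL/T\le\delta_0$.

Finally, $v_T=\mu^N_b(\xi_{T-b})+\Delta_{b,T}(\xi)$. Corollary~\ref{cor:size} and
\eqref{eq:emp} bound both terms by $\Lambda^C/T$ w.h.p. \qed

\section{Decoupling and mode weights}\label{sec:decouple}

\begin{theorem}[Decoupling at all later times]\label{thm:decouple}
Let $2\le T\le\sqrt N$ and $r_T=(\Theta+\log T)^C/T$. For all $t\ge s\ge T$, all
$n\le N$ and all measurable $|g|\le1$,
\begin{gather*}
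 \E\Bigl\|\Law(X_{1:n}(t)\mid\cF_s)-\bigotimes_{i\le n}P_{\varepsilon(t-s)}(X_i(s),\cdot)\Bigr\|_\TV\le n\,r_T,\\
 \E\bigl|\mu^N_t(g)-\mu^N_s(P_{\varepsilon(t-s)}g)\bigr|\le r_T .
\end{gather*}
For all $t\ge\exp\{(\Theta+\log T)^C\}$,
\begin{equation}\label{eq:equil}
 \|\Law(X_{1:n}(t))-\pi^{\otimes n}\|_\TV\le n\,r_T,\qquad
 \E|\mu^N_t(g)-\pi(g)|\le r_T .
\end{equation}
\end{theorem}

\begin{proof}
We have $\|P_u(x,\cdot)-\pi\|_\TV\le e^{\vartheta(x)-\lambda_1(u-1)}$ for $u\ge1$.
By \eqref{eq:gap} and Lemma~\ref{lem:moments}, there is a level
$\Lambda=(\Theta+\log T)^C$ such that
\begin{equation}\label{eq:mixed}
 \E\|P_u(X_i(s),\cdot)-\pi\|_\TV\le1/T
 \qquad\text{for all }i,\ s\ge0,\ u\ge e^\Lambda .
\end{equation}
Suppose first that $t-s\le e^\Lambda$. Theorem~\ref{thm:ksd} and (F1) give
$[v]_{s,t}\prec1/T$. In particular,
$\PP([v]_{s,t}>\delta_0)\le\Lambda^C/T$. The first two claims now follow from
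Proposition~\ref{prop:compare} with $\bar v=0$.

If $t\ge T+e^\Lambda$, apply this case on $[t-e^\Lambda,t]$ and use
\eqref{eq:mixed}. This proves \eqref{eq:equil}. It also proves the same bound, in
expectation, for $\Law(X_{1:n}(t)\mid\cF_s)$ whenever $s\le t-e^\Lambda$. A second
use of \eqref{eq:mixed} gives the first two claims for $t-s>e^\Lambda$.
\end{proof}

Take $T=\sqrt N$, and let $g$ be the indicator of a basin of attraction of $V$.
Then \eqref{eq:equil} gives the weight of that mode to accuracy $\delta$ with
$N=(\Theta+\log(1/\delta))^C\delta^{-2}$ particles.

\section{Uniform-in-time propagation of chaos}\label{sec:poc}

In this section the $X_i(0)$ are i.i.d.\ with a smooth positive density $\mu_0$,
and $H=\KL(\mu_0\|\pi)$ is finite.

\begin{theorem}[Uniform-in-time PoC]\label{thm:poc}
Let
\[
 \mathsf r_N=e^{C\|k\|_\infty H/\varepsilon}\,(\Theta+\log N)^C\,N^{-1/2}.
\]
For all $t\ge0$, all $n\le N$ and all measurable $|g|\le1$,
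\begin{gather*}
 \E\,\KSD_\pi(\mu^N_t,\mu_t)\le\mathsf r_N,\qquad
 \E|\mu^N_t(g)-\mu_t(g)|\le\mathsf r_N,\\
 \|\Law(X_{1:n}(t))-\mu_t^{\otimes n}\|_\TV\le n\,\mathsf r_N .
\end{gather*}
\end{theorem}

Let $\bar v_t=v_{\mu_t}$, $w_t=v_t-\bar v_t$, and
$I_t=\int|\nabla\log(\mu_t/\pi)|^2d\mu_t$. We quote three facts from \cite{BK}.
Equation \eqref{eq:mf} is well posed (Proposition 3.7 there). Its entropy
identity gives $\int_0^\infty I_t\,dt\le H$ (Proposition 4.1). For fixed $t$, as
$N\to\infty$, we have $\E\|w_t\|\to0$ and $\Law(X_1(t))\to\mu_t$ in total
variation (Corollaries 5.11 and 7.2).

The bounds of Lemma~\ref{lem:moments}, Theorem~\ref{thm:ksd} and
\eqref{eq:equil} do not depend on $N$ once $T$ is fixed. They therefore pass to
$\mu_t$. In particular, \eqref{eq:vbar} holds. From now on
$\Lambda\ge\Theta+\log N$.

\subsection{Polynomial time intervals}

The finite-time bounds in \cite{BK} grow exponentially in $t$. We replace their
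constant growth rate by the integrable rate $C\kappa^2I_t$.

\begin{proposition}\label{prop:short}
For suitable absolute constants $C_1,C_2\ge2$ and any $T_0\ge1$, put
\[
 z=e^{C_1\kappa^2H}\Lambda^{C_1}T_0,\qquad\rho_*=z^{C_2}N^{-1/2}.
\]
If $z^3\le N$, then for all $t\le T_0$ and all $g$ of size $1$,
\[
 (\mu^N_t-\mu_t)(g)\prec\rho_*,\qquad
 \|\Law(X_{1:n}(t))-\mu_t^{\otimes n}\|_\TV\le\sqrt n\,\rho_* .
\]
\end{proposition}

\begin{proof}
Use Lemma~\ref{lem:FK} with $t_1=1/N$ and $K=1$. In its notation, set
\[
 Y_t=\tfrac N4\|\zeta_t\|^2+\Theta\ge-c_t,\qquad
 S_t=\Xi_{t\wedge t_1}+\int_{t_1}^{t\vee t_1}Y_s\,ds .
\]
The variable $Y_t$ is a function of the configuration $X(t)$. The lemma, together
with Girsanov's theorem for $t\le t_1$, gives
\begin{equation}\label{eq:dom}
 \E[e^{-S_t}f(X(t))]\le\mu_t^{\otimes N}(f)\qquad(f\ge0).
\end{equation}

Under $\mu_t^{\otimes N}$, the vector $N\zeta_t$ is a sum of centred i.i.d.\
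vectors $Z_i$ with $\E\|Z_i\|^2\le\kappa^2I_t$. Lemma~\ref{lem:score} gives
$\|Z_i\|_p\le\Theta^C\sqrt{p(1+1/t)}$. We use Rosenthal's inequality in the form
\cite[Theorem 4.1]{Pin}:
\[
 \Bigl\|\sum_iZ_i\Bigr\|_p\le C\sqrt p\,\Bigl(\sum_i\E\|Z_i\|^2\Bigr)^{1/2}
 +Cp\,\Bigl\|\max_i\|Z_i\|\Bigr\|_p .
\]
For $p\ge\log N$ with $p^3\le8N$, it yields an absolute constant $C_3$ such that
\begin{equation}\label{eq:Y}
 e\,\|Y_t\|_{L^p(\mu_t^{\otimes N})}\le C_3\kappa^2I_t\,p+\Theta^{C_3}(1+1/t).
\end{equation}

Since $Nt_1=1$, BDG gives $\|\sup_{t\le t_1}|\Xi_t|\|_p\le\Theta^Cp$. Choose
$y_0=\Lambda^C\ge\Lambda^3$ so that this supremum exceeds $y_0-1$ with
probability at most $e^{-\Lambda^3}$. Define $y$ by
\[
 y(t_1)=y_0,\qquad y'=2C_3\kappa^2I_t\,y+\Theta^{C_3}(1+1/t).
\]
Because $\int I_t\,dt\le H$, we have $y(T_0)\le z$ for $C_1$ large. Let
$\sigma=\inf\{t\ge t_1:S_t\ge y(t)\}$. Apply \eqref{eq:dom} and \eqref{eq:Y} with
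$p=2y(t)$. For $t_1\le t\le T_0$ this gives
\[
 \E[(Y_t-y'(t))_+;\,t<\sigma]
 \le e^{y(t)}y'(t)\,\mu_t^{\otimes N}\bigl((Y_t/y'(t))^p\bigr)\le y'(t)e^{-y(t)} .
\]
If $S_{t_1}\le y_0-1$ and $\sigma\le T_0$, then
$\int_{t_1}^\sigma(Y_t-y'(t))_+\,dt\ge1$. This has probability at most $e^{-y_0}$.

Thus the event $\Omega_0=\{\sup_{t\le T_0}S_t\le z\}$ fails with probability at
most $2e^{-\Lambda^3}$. By \eqref{eq:dom},
\[
 \PP(\Omega_0,\ X(t)\in\cdot\,)\le e^z\mu_t^{\otimes N}\qquad(t\le T_0).
\]
Under $\mu_t^{\otimes N}$, the $L^z$ norm of $(\mu^N_t-\mu_t)(g)$ is at most
$z^CN^{-1/2}$. The change of measure costs a factor $e$ in this norm, and
$\Omega_0^c$ is negligible in $L^\Lambda$. This proves the first claim.

The law of $X(t)$ given $\Omega_0$ is exchangeable, and its entropy relative to
$\mu_t^{\otimes N}$ is at most $z+1$. Superadditivity of entropy
\cite[Lemma 6.6]{BK} and Pinsker's inequality give the second claim.
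\end{proof}

\subsection{Proof of Theorem~\ref{thm:poc}}

\emph{Step 1: empirical averages up to time $e^\Lambda/2$.}
We shall choose $T_0\le\Lambda^C$ and prove that, for each $t\le e^\Lambda/2$ and
each $g$ of size $1$,
\begin{equation}\label{eq:goal}
 \|(\mu^N_t-\mu_t)(g)\|\le\Lambda^C\rho_*\quad\text{w.h.p.}
\end{equation}
If $z^3>N$, then $\rho_*\ge1$ and \eqref{eq:goal} follows from the moment bounds.
So assume $z^3\le N$. For $s\ge T_0$,
\[
 (\mu^N_s-\mu_s)(g)=\{\mu^N_s(g)-\mu^N_{T_0}(U_{T_0,s}g)\}
 +(\mu^N_{T_0}-\mu_{T_0})(U_{T_0,s}g),
\]
and $U_{T_0,s}g$ has size $1$ by Lemma~\ref{lem:moments}.
Propositions~\ref{prop:compare} and~\ref{prop:short} therefore give, for all
$0\le s\le e^\Lambda$,
\begin{equation}\label{eq:star}
 \one_{\{[v]_{T_0,s}\le\delta_0\}}\,
 \frac{\|(\mu^N_s-\mu_s)(g)\|}{[w]_{T_0,s}+\rho_*}\prec1 .
\end{equation}
The exponent implicit in \eqref{eq:star} does not depend on $T_0$. We may
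therefore choose $A$ first and $T_0$ afterwards.

Choose an integer $A$, bounded by a power of $\Lambda$, such that the following
hold w.h.p. The conclusion of Lemma~\ref{lem:energy} is valid,
$\|M_{a,s}\|\le A\rho_*$ in mean, and the ratio in \eqref{eq:star} is at most $A$
in mean. We need the last bound for $g=\xi$, for $g=(1+u)G_u$, and, at integer
times $s$, for $g=(1+u)\xi_u$.

With the scales \eqref{eq:scales}, next choose a multiple $T_0\le\Lambda^C$ of
$2L$ with $T_0\ge26AL+2/\delta_1$, so large that
\[
 \|\bar v\|_{L^2(T_0/2,\,e^\Lambda)}\le\frac1{16AL},
 \qquad\text{and w.h.p.}\qquad[v]_{T_0/2,\,e^\Lambda}\le\delta_1 .
\]
This is possible by \eqref{eq:vbar}, Theorem~\ref{thm:ksd} and (F1). The
condition $z^3\le N$ ensures $T_0\le\sqrt N$ and $\rho\le\delta_1$.

Subtract from \eqref{eq:volterra} its mean-field counterpart. We obtain
$w_t=F_t+\int_a^t\mu^N_s(G_{t-s})w_s\,ds$, where
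\[
 F_t=(\mu^N_a-\mu_a)(\xi_{t-a})+\int_a^t(\mu^N_s-\mu_s)(G_{t-s})\,\bar v_s\,ds+M_{a,t}.
\]
Now let $e_j=\|w\|_{L^2(J_j)}$ and $j_0=T_0/L$. Let $e^*$ be the maximum of $e_j$
over all $j\ge j_0-1$ with $J_j\subset[0,e^\Lambda]$. For such a $j\ge j_0$, choose
as before an interval $[a,r]\subset J_{j-1}$ of length $\ell$ with
$\|w\|_{L^2(a,r)}\le e^*/\sqrt\ell$. Put $t=(j+1)L$ and $b=T_0/2$. Estimating the
three terms of $F$ in turn gives
\[
 \|F\|_{L^2(r,t)}\le\frac A{\sqrt\ell}(e^*+\rho_*)
 +2AL(e^*+\rho_*)\|\bar v\|_{L^2(a,t)}+\sqrt{2L}\,A\rho_*
 \le\frac{e^*}4+\Lambda^C\rho_* .
\]
By Lemma~\ref{lem:energy}, $e_j\le\frac34e^*+\Lambda^C\rho_*$. Also
$e_{j_0-1}\le\sqrt L\,A\rho_*$, by \eqref{eq:star} with $g=\xi$. Hence
$e^*\le\Lambda^C\rho_*$. Inserting this in \eqref{eq:star} proves
\eqref{eq:goal}.

\emph{Step 2: moments and marginals.}
We have $\rho_*\le\Lambda^Ce^{C\kappa^2H}N^{-1/2}$, and Step 1 holds at every
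level. By (F3), for $g=\xi$ or $|g|\le1$,
\[
 (\mu^N_t-\mu_t)(g)\prec e^{C\kappa^2H}N^{-1/2}\qquad(t\le e^\Lambda).
\]
The case $g=\xi$ bounds $w_t$. For $t\le T_0$, the total variation bound is in
Proposition~\ref{prop:short}. For $T_0\le t\le e^\Lambda$, apply \eqref{eq:tv} on
$[T_0,t]$. Its last term is at most $Ce^{-\Lambda}\le C/N$. Then use the bound at
time $T_0$ and the fact that $U_{T_0,t}^{\otimes n}$ contracts total variation.

\emph{Step 3: the remaining times.}
Take $\Lambda=(\Theta+\log N)^C$, so large that \eqref{eq:equil} with $T=\sqrt N$
holds for $t\ge e^\Lambda$. Step 2 proves the theorem for $t\le e^\Lambda$. At
later times, \eqref{eq:equil} and Theorem~\ref{thm:ksd} compare both the
particles and $\mu_t$ with $\pi$. The triangle inequality completes the proof.
\qed

\section{Concrete applications: mixtures and low-temperature targets}\label{sec:examples}

A stationary kernel $k(x,y)=\Psi(x-y)$ has
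$C^\star=\Psi(0)\Delta V-\Delta\Psi(0)$. Thus Assumption~\ref{ass:k} covers the
Gaussian kernel, with $\Theta$ polynomial in the inverse bandwidth. We now check
the assumption on the target.

\begin{proposition}[Two classes of targets]\label{prop:examples}\leavevmode
\begin{itemize}
\item[(a)] Let $\pi=\sum_{a=1}^mp_a\,\mathcal N(z_a,I_d)$, with $|z_a|\le R$ and
arbitrary weights. Then Assumption~\ref{ass:V} holds with $\Theta=2+d+m+R^2$.
\item[(b)] If $V$ satisfies \eqref{eq:V}, then $\lambda_m\ge1/2$ for some
$m\le\Theta^{Cd}$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) The vector $x-\nabla V(x)$ and the matrix $I-\nabla^2V(x)$ are the mean and
covariance of a law on $\{z_a\}$. This gives \eqref{eq:V}. If $f$ has mean zero
under each component, then $\pi(f^2)\le\pi(|\nabla f|^2)$. The min--max principle
gives $\lambda_m\ge1$, as in \cite{GLR,KLV}.

(b) The conjugation in Lemma~\ref{lem:heat} gives
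\[
 \pi\bigl((\tfrac14|\nabla V|^2-\tfrac12\Delta V)f^2\bigr)\le\pi(|\nabla f|^2).
\]
Hence $\pi(f^2)\le\pi(|\nabla f|^2)+\Theta^C\pi(f^2\one_Q)$ for a cube $Q$ of side
$\Theta^C$. Split $Q$ into cubes of side $h$ on which $V$ oscillates by at most
$1$. If $f$ has $\pi$-mean zero on each of them, then
$\pi(f^2\one_Q)\le eh^2\pi(|\nabla f|^2)$. Taking $h$ to be a sufficiently small
power of $1/\Theta$ gives $\pi(f^2)\le2\pi(|\nabla f|^2)$ under $\Theta^{Cd}$
linear constraints.
\end{proof}

In case (a), suppose that all particles start from the component $a$. Then
$H\le\log(1/p_a)$, and the first factor in $\mathsf r_N$ is at most
$p_a^{-C\|k\|_\infty/\varepsilon}$, whatever the separation. By (b), in fixed
dimension our theorems apply to $V=\beta V_0$, $\beta\ge1$, for every smooth
dissipative $V_0$ with bounded Hessian. Then $\Theta$ is polynomial in $\beta$,
although the mixing time may be exponential in $\beta$.

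Theorems~\ref{thm:ksd} and~\ref{thm:decouple} do not involve $H$. In
Theorem~\ref{thm:poc} an additional factor is needed, because the mean-field
flow can be unstable at early times.

\begin{proposition}[The additional factor cannot be dropped]\label{prop:lower}
There are one-dimensional examples, indexed by $R\to\infty$, with $k\equiv1$,
$\mu_0=\mathcal N(0,1)$, $\Theta\le R^C$ and $N=\lceil e^{2R+2}\rceil$, for which
\[
 \liminf_{R\to\infty}\ \sup_{t\ge0}\|\Law(X_1(t))-\mu_t\|_\TV>0 .
\]
\end{proposition}

\begin{proof}
Let $\varepsilon=1/R$. Let $V$ be even with $|V''|\le C$, $V'(x)=-x$ for
$|x|\le R$, and $V'(x)=x$ for $|x|\ge2R$. Proposition~\ref{prop:examples}(b) gives
$\Theta\le R^C$. Change time so that $\varepsilon=1$ and $k\equiv R$.

By symmetry $\bar v=0$. Hence $\mu_1\to\mathcal N(0,s^2)$ in total variation,
where $s^2=2e^2-1$. Until some particle leaves $[-R,R]$, the particles solve the
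linear system
\[
 dX_i=(X_i+R\bar X)\,dt+\sqrt2\,dW_i,\qquad\bar X=\frac1N\sum_jX_j .
\]
In this system $\bar X$ and $X_i-\bar X$ are independent centred Gaussian
processes. At time $1$ their variances tend to $1$ and $s^2$, respectively. The
processes $e^{-(1+R)t}\bar X$ and $e^{-t}(X_i-\bar X)$ are martingales. By the
maximal inequality, some particle leaves $[-R,R]$ before time $1$ with
probability at most $CNe^{-R^2/C}$, which tends to zero. Therefore
$\Law(X_1(1))\to\mathcal N(0,s^2+1)$.
\end{proof}

\section{Conclusion and discussion}\label{sec:discussion}

For Langevin-regularized SVGD, the spectral gap governs the time needed to reach
equilibrium. It does not govern the number of particles needed for accuracy,
either at equilibrium or, from a warm start, along the way.

The results have three limitations. The exponents $C$ are absolute but large,
and we have not optimized them. The analysis is in continuous time.
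Finally, Proposition~\ref{prop:lower} shows that Theorem~\ref{thm:poc} needs a
superpolynomial factor, but it does not show that
$\exp(C\|k\|_\infty H/\varepsilon)$ is the best one.

\appendix

\section{An exponential form of the entropy identity}

The next lemma is an exponential version of the entropy identities in \cite{BBG}
and \cite[Theorem 4.5]{BK}. Identities of this type are known in statistical
physics as fluctuation relations \cite{HS,VJ}.

Let $\mu_t$ be either the solution of \eqref{eq:mf} from Section~\ref{sec:poc} or
the constant solution $\pi$. Let $\bar v$, $w$ and $U$ be the associated objects,
and put $\mathsf s_t=\nabla\log(\mu_t/\pi)$. Define
\begin{gather*}
 \zeta_t=\int k(\cdot,x)\,\mathsf s_t(x)\,(\mu^N_t-\mu_t)(dx),\qquad
 c_t=N\la w_t,w_t+\zeta_t\ra-\mu^N_t(C^\star),\\
 \mathsf M_t=\frac1{\sqrt2}\sum_i\int_0^tw_s(X_i)\cdot dW_i,\qquad
 \Xi_t=\mathsf M_t+\tfrac12\la\mathsf M\ra_t .
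\end{gather*}
Note that $\la\mathsf M\ra_t\le N\kappa^2\int_0^t\|w_s\|^2ds$.

\begin{lemma}\label{lem:FK}
Let $t_1>0$, and suppose that
$\Law(X(0))\,U_{0,t_1}^{\otimes N}\le K\mu_{t_1}^{\otimes N}$. Then for $t\ge t_1$
and $g\ge0$,
\[
 \E\Bigl[\exp\Bigl(-\Xi_{t_1}+\int_{t_1}^tc_s\,ds\Bigr)g(X(t))\Bigr]
 \le K\mu_t^{\otimes N}(g).
\]
\end{lemma}

\begin{proof}
The density $e^{-\Xi_{t_1}}$ removes the drift $w$ on $[0,t_1]$. By the Markov
property, it suffices to start the particles at time $t_1$ from
$\mu_{t_1}^{\otimes N}$ and to prove the bound without $\Xi$ and $K$.

Let $q_s=\mu_s^{\otimes N}$. For $s>0$ it is a positive classical solution of its
Fokker--Planck equation, with locally H\"older derivatives
\cite[Appendices A and B]{BK}. Let $b$ be the drift of the particle system on
$(\R^d)^N$, and let $\mathbf w=(w(x_i))_i$. The field $w$ itself depends on the
configuration. This produces a diagonal term, as in \cite[Lemma 4.4]{BK}:
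\[
 \frac{\nabla\cdot(\mathbf w\,q_s)}{q_s}
 =\sum_i\{\cT w(x_i)+w(x_i)\cdot\mathsf s_s(x_i)\}-\mu^N(C^\star)=c_s .
\]
The last equality uses $\bar v_s=-\int k(\cdot,x)\mathsf s_s(x)\mu_s(dx)$.
Therefore $\partial_sq=\Delta q-\nabla\cdot(bq)+cq$.

Let $g\ge0$ be smooth with compact support in a ball $B$. Solve
\[
 \partial_s\psi+\Delta\psi+b\cdot\nabla\psi+c\psi=0\quad\text{on }[t_1,t]\times B,
\]
with $\psi_t=g$ and zero boundary values. Since $\psi\ge0$, its outward normal
derivative is nonpositive. Green's formula gives
\[
 \frac d{ds}\int_B\psi_sq_s=-\int_{\partial B}q_s\,\partial_n\psi_s\ge0 .
\]
Thus $\int\psi_{t_1}q_{t_1}\le\int gq_t$. By the Feynman--Kac formula, the left
side is the required expectation, restricted to paths that stay in $B$. Let $B$
increase to the whole space. The resulting inequality between measures extends
to all measurable $g\ge0$.
\end{proof}

\section{Moments of the mean-field score}

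\begin{lemma}\label{lem:score}
For $t>0$ and $p\ge2$,
$\|\mathsf s_t\|_{L^p(\mu_t)}\le\Theta^C\sqrt{p(1+1/t)}$.
\end{lemma}

\begin{proof}
We use the shift coupling of \cite{Wang,AC}. The drift $\bar v_s-\nabla V$ of the
nonlinear process $\bar X$ has Lipschitz constant at most $K=\Theta^C$. Let
$h=\min\{t,1/K\}$ and $y\in\R^d$. On $[t-h,t]$, the process
$\bar X_s+y(s-t+h)/h$ solves the same equation with an additional drift bounded
by $2|y|/h$. Girsanov's theorem and Jensen's inequality give, for $q\ge1$,
\[
 \int\Bigl(\frac{\mu_t(x-y)}{\mu_t(x)}\Bigr)^q\mu_t(dx)\le e^{q^2|y|^2/h}.
\]
Take $y=\theta/q$ and let $q\to\infty$. Fatou's lemma yields
$\int e^{-\theta\cdot\nabla\log\mu_t}d\mu_t\le e^{|\theta|^2/h}$, so each
coordinate of $\nabla\log\mu_t$ is sub-Gaussian. The remaining term $\nabla V$ is
controlled by the moment bound for $\mu_t$.
\end{proof}

\end{document}
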